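# De-biased low-rank projection at the optimal rate

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study noisy matrix completion when the sampling pattern is non-uniform and the unknown matrix may depend on it. Foucart, Needell, Plan and Wootters bounded the weighted error of de-biased rank-$r$ projection by a bias term $r\lambda\gamma$ plus a noise term that grows with the most heavily sampled row. We improve both terms with a constrained projection, computed by one semidefinite program. For every deterministic pattern, $r\lambda$ is replaced by a computable parameter $\Lambda\le r\lambda$. In the natural weighting, the noise term becomes $\sigma\sqrt{rd}$, with no logarithm and no dependence on the pattern. For a pattern drawn from arbitrary rank-1 probabilities, the whole error is $O((\gamma+\sigma)\sqrt{rd})$, simultaneously for all bounded rank-$r$ matrices. This removes a factor $\sqrt r\log d$ from the bias term of the best previous bound of this type. Lower bounds show that none of the terms can be improved in general.

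## 1. INTRODUCTION

Matrix completion asks for an estimate of a low-rank matrix of which only some entries have been observed. The standard methods are low-rank projection [1] and convex optimization [2, 3]. When the matrix is fixed first and the entries are then sampled uniformly at random, sharp rates are known for both approximate [1, 4] and exact [5] recovery. These results do not cover a pattern that is simply given, or a matrix that depends on the pattern.

A guarantee that holds for all admissible matrices on the same pattern is called *universal*. Heiman, Schechtman and Shraibman [6] and Bhojanapalli and Jain [7] proved universal guarantees for expander graphs. Lee and Shraibman [8] treated general patterns without noise.

Foucart, Needell, Plan and Wootters [9] allowed both noise and non-uniformity. They approximate the pattern $\mathbf 1_\Omega$ by a positive rank-1 matrix $W$, and divide the rank-$r$ projection of the data by $W$ entrywise. Their main result [9, Theorem 2.1] is that, with probability at least $1-1/d$, the weighted error of this estimate is at most

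$$C\big(r\lambda\gamma+\sigma\nu\sqrt{r\log d}\big).\tag{1}$$

Here $d$ is the sum of the dimensions, $\gamma$ bounds the entries, and $\sigma$ is the noise level. The pattern enters through $\lambda=\|\mathbf 1_\Omega-W\|$ and through $\nu^2$, the largest number of samples in a row or column.

With Pathak, the same authors proved the analogue of (1) for error weighted by the entrywise square root of $W$ [10]. This is the strongest result of the type that we know. For a pattern drawn with probabilities $W_{ij}\gtrsim 1/d$, it gives the universal bound

$$C\big(\gamma r\sqrt d+\sigma\sqrt{rd}\big)\log d.\tag{2}$$

They point out that (2) misses their lower bound by logarithms and by factors of $r$. The max-norm analysis of Foygel and Srebro [11] needs a number $m$ of samples linear in $r$. With noise, however, its mean squared error decays like $\sqrt{rd/m}$ rather than $rd/m$.

We prove one theorem that covers deterministic patterns, random patterns and mixtures of the two. It strengthens (1), and it replaces (2) by $C(\gamma+\sigma)\sqrt{rd}$ with no lower bound on the probabilities. The main new step is a factorization of the error matrix that uses its max norm and its weighted nuclear norm together (Lemma 4.3).

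### 1.1 Model

Let $d=d_1+d_2$, $1\le r\le\min(d_1,d_2)$ and $\gamma,\sigma>0$. The unknown matrix lies in

$$\mathcal M:=\{M\in\mathbb R^{d_1\times d_2}:\operatorname{rank}M\le r,\ \|M\|_\infty\le\gamma\}.$$

For $P\in[0,1]^{d_1\times d_2}$, we write $\Omega\sim P$ if each index $(i,j)$ belongs to $\Omega$ independently with probability $P_{ij}$. A *deterministic* pattern is the case $P=\mathbf 1_\Omega$. We observe

$$Y_\Omega=M_\Omega+Z_\Omega,$$

where $Z$ has independent $N(0,\sigma^2)$ entries and is independent of $\Omega$. Let $m=|\Omega|$, and let $m_i$ and $m_j'$ count the samples in row $i$ and column $j$.

We write $\circ$ for the entrywise product, $X^{(a)}$ for an entrywise power, $\mathbf 1$ for the all-ones matrix, and $X_\Omega=\mathbf 1_\Omega\circ X$. The operator and nuclear norms are $\|X\|$ and $\|X\|_*$, while $\|X\|_1$ and $\|X\|_\infty$ are entrywise norms. The largest Euclidean norm of a row is $\|X\|_{2,\infty}$, and

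$$\|X\|_{\max}:=\min_{X=UU'^T}\|U\|_{2,\infty}\|U'\|_{2,\infty}.$$

By [11, Lemma 1], $\mathcal M$ is contained in the convex set

$$K:=\{X:\|X\|_\infty\le\gamma,\ \|X\|_{\max}\le\sqrt r\,\gamma\}.$$

The letters $C$ and $c$ denote positive absolute constants.

### 1.2 Computable parameter

Fix two rank-1 matrices with positive entries. The matrix $W$ approximates the pattern, and the matrix $V$ weights the error. The choice in [9] is $V=W$, and the choice in [10] is $V=W^{(1/2)}$. Set

$$D:=V\circ W^{(-1)}\circ(P-W),\qquad\lambda:=\|D\|,$$

and let $\nu$ be the largest Euclidean norm of a row or column of $V\circ W^{(-1)}\circ\mathbf 1_\Omega$. In this notation, the deterministic bounds of both papers read (1).

Our parameter is

$$\Lambda:=\min_{D=D_1+D_2+D_3}\max\Big\{r\|D_1\|,\ \|D_2\|_F,\ \|V\circ D_3\|_1^{1/2}\Big\}\le r\lambda.\tag{3}$$

The condition $\Lambda\le t$ is a semidefinite feasibility problem, so $\Lambda$ can be computed by bisection. A few large singular values of $D$ can be placed in $D_2$, where they are not multiplied by $r$. A few heavily sampled rows can be placed in $D_3$.

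The noise term will depend on the weights alone. Set

$$R:=V\circ W^{(-1/2)},\qquad\kappa:=\max(\|R\|_{2,\infty},\|R^T\|_{2,\infty}),\qquad\beta:=\|R\|_\infty.$$

If $V=W$, then $\kappa^2$ is the largest row or column sum of $W$. If $V=W^{(1/2)}$, then $\kappa^2\le d$ and $\beta=1$.

## 2. MAIN RESULTS

### 2.1 Constrained low-rank projection

Let $\|X\|_{(r)}$ be the Euclidean norm of the $r$ largest singular values of $X$, and let $\|\cdot\|_{(r)^*}$ be the dual norm. Put $B:=V\circ W^{(-1)}\circ Y_\Omega$. Our estimate is any

$$\hat M\in\operatorname*{arg\,min}_{X\in K}\ \|V\circ X\|_{(r)^*}^2-2\langle B,V\circ X\rangle.\tag{4}$$

Without the constraint, the minimum is attained at the de-biased projection of [9, 10],

$$\tilde M:=V^{(-1)}\circ B_r,$$

where $B_r$ is a best rank-$r$ approximation of $B$.

The dual norm is the spectral $r$-support norm [12]. Its role as a relaxation of constrained low-rank approximation, and its semidefinite representation, are described in [13]. It was analyzed for uniform sampling of a fixed matrix in [14]. An objective that is linear in the data was used in [2], and max-norm and nuclear-norm regularization were combined in [15].

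**Theorem 2.1 (Constrained projection).** *Let $\Omega\sim P$, let $\theta\ge1$, and put $\varepsilon:=\kappa\sqrt r+\beta\sqrt\theta$. With probability at least $1-3e^{-\theta}$, simultaneously for all $M\in\mathcal M$,*

$$\|V\circ(\hat M-M)\|_F\le\begin{cases}C\big(\gamma\Lambda+\sigma\varepsilon\big)&\text{if the pattern is deterministic},\\[2pt] C\big(\gamma\Lambda+(\gamma+\sigma)\varepsilon\big)&\text{in general}.\end{cases}$$

*For a deterministic pattern, this error is also bounded by (1) with probability at least $1-1/d$.*

**Remark 1 (Comparison with earlier bounds).** The last sentence of the theorem says that nothing is lost relative to (1), apart from a constant. To see the gain, take $V=W^{(1/2)}$ and $\theta=rd$. Every deterministic pattern then satisfies

$$\|W^{(1/2)}\circ(\hat M-M)\|_F\le C\big(\gamma\Lambda+\sigma\sqrt{rd}\big).\tag{5}$$

If instead $\Omega\sim W$, then $\Lambda=0$ and

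$$\sup_{M\in\mathcal M}\|W^{(1/2)}\circ(\hat M-M)\|_F\le C(\gamma+\sigma)\sqrt{rd}.\tag{6}$$

Each bound fails with probability at most $3e^{-rd}$. When $\sigma\asymp\gamma$, a small constant relative error requires $O(rd)$ samples according to (6), compared with $O(r^2d\log^2d)$ according to (2).

**Remark 2 (What can be checked).** The bound (5) can be evaluated from the pattern. The bound (6) holds for all but an exponentially unlikely set of patterns, but we give no efficient test for it. The estimate (4) requires $\gamma$ and is more expensive than a singular value decomposition. We have not optimized constants.

**Remark 3 (Additional samples).** It is noted in [9, Remark 2] that extra samples can make (1) worse. Theorem 2.1 gives a monotone guarantee. Given a pattern $\Omega_0$, minimize $\Lambda$ over $0\le P\le\mathbf 1_{\Omega_0}$, and keep each observation with probability $P_{ij}$. The resulting bound cannot increase when $\Omega_0$ grows. The idea of reweighting a pattern by convex programming comes from [8, 16].

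For $V=W^{(1/2)}$, the weights need not be known. As in [17], we can estimate them from the row and column counts.

**Corollary 2.2 (Empirical weights).** *Let $\hat W_{ij}=m_im_j'/m$, with $\hat W=0$ if $m=0$. Let $\hat M$ minimize*

$$\|\hat W^{(1/2)}\circ X\|_{(r)^*}^2-2\langle Y_\Omega,X\rangle$$

*over $K$. For every fixed $P$ and positive rank-1 $W$, this estimate satisfies the displayed bound of Theorem 2.1 with $V=W^{(1/2)}$, with the same probability.*

### 2.2 Unconstrained projection

If no sampling probability is very small, the original de-biased projection already attains the rate (6).

**Theorem 2.3 (Unconstrained projection).** *Let $V=W^{(1/2)}$ and $\Omega\sim W$, where $0<w_0\le W_{ij}\le1$. Then*

$$\mathbb E\sup_{M\in\mathcal M}\|W^{(1/2)}\circ(\tilde M-M)\|_F\le C(\gamma+\sigma)\sqrt{r\Big(d+\frac{\log d}{w_0}\Big)}.$$

For constant $W$, the estimate $\tilde M$ is exactly the one in [9]. The theorem shows that the rate obtained in [1] for one fixed matrix holds for all matrices at once, provided $w_0\ge(\log d)/d$.

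### 2.3 Lower bounds

For a fixed pattern, define the minimax risk

$$\mathcal R(\Omega):=\inf_{\hat M}\sup_{M\in\mathcal M}\mathbb E\|W^{(1/2)}\circ(\hat M-M)\|_F^2,$$

where the infimum is over all estimators. Let $w_i$ be the $i$-th row sum of $W$.

**Theorem 2.4 (Lower bounds).** *Let $V=W^{(1/2)}$. In (b) and (c), let $d_1=d_2=n$ and $W=p\mathbf 1$.*

*(a) If no column of $W$ carries more than a fraction $1/r$ of its total mass, then every pattern satisfies*

$$\mathcal R(\Omega)\ge c\sum_iw_i\min\{\gamma^2,\sigma^2r/m_i\}.$$

*(b) If $p\le1/8$, then every pattern with $m\le2pn^2$ satisfies $\mathcal R(\Omega)\ge c\gamma^2\min\{rn,pn^2\}$.*

*(c) Let $p\le1/2$ and $r=2k$, with $k$ a power of two. For every positive integer $b\le n/k^2$, there is a $P$ with $\lambda=bk\sqrt p$ such that every realization of $\Omega\sim P$ satisfies*

$$\mathcal R(\Omega)\ge(r\lambda\gamma)^2/8\ge(\gamma\Lambda)^2/8.$$

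*If $p=1/2$ and $n=bk^2$, the pattern is deterministic.*

**Remark 4 (Sharpness).** Suppose that $d_1\ge d_2$, $m_i\le2w_i$ and $w_i\ge r\sigma^2/\gamma^2$. Then (a) matches the noise term of (5), however unequal the rows are.

For constant weights, (a) and (b) show that no pattern with at most $2pn^2$ entries has risk below

$$c\min\{\gamma^2pn^2,(\gamma^2+\sigma^2)rn\}.$$

Theorem 2.1, integrated over $\theta$, and the bound $\|\hat M-M\|_\infty\le2\gamma$ show that a random pattern attains this rate. Part (c) shows that the factor $r$ in (1) cannot be reduced in a bound that uses only $\lambda$.

## 3. EXAMPLES

We illustrate the parameter $\Lambda$ with $d_1=d_2=n$, $W=p\mathbf 1$ and $V=W^{(1/2)}$. Errors in this section are mean squared errors per entry.

First, take a pattern with $k=pn\le n/2$ samples in each row and column, and with second singular value at most $3\sqrt k$. Add at most $r^2n$ entries, including one complete row. Then $\lambda\ge n/(2\sqrt k)$. The bound given by (1) is therefore at least $c\gamma^2r^2n/k^2$, which is vacuous for $k\ll r\sqrt n$. Placing the added entries in $D_3$ gives $\Lambda\le3r\sqrt n$. So (5) bounds the error by $C(\gamma^2r^2+\sigma^2r)/k$, for every $n$.

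Second, let $P=p(\mathbf 1+\eta uv^T)$, with sign vectors $u,v$, $0\le\eta\le1$ and $p\le1/2$. This describes two communities of users and items. Here $D$ has rank at most 1, so $\Lambda\le\lambda=\eta n\sqrt p$. Theorem 2.1 bounds the error by

$$C\Big(\gamma^2\eta^2+\frac{(\gamma^2+\sigma^2)r}{pn}\Big).$$

With $r\lambda$ in place of $\Lambda$, the first term would be $\gamma^2r^2\eta^2$.

## 4. PROOFS

In Sections 4.1–4.3 we rescale so that $\gamma=1$, and we put $G=Z/\sigma$. Besides Gaussian concentration for Lipschitz functions, we use the following standard facts.

**(F1)** We have $\|A\circ X\|_*\le\|A\|_{\max}\|X\|_*$, and by duality $\|A\circ X\|\le\|A\|_{\max}\|X\|$.

**(F2)** Let $\mathcal F$ be the set of rank-1 matrices with entries $\pm1$. By Grothendieck's inequality, the unit ball of the max norm is contained in $2\operatorname{conv}\mathcal F$.

**(F3)** Let $\mathcal A$ be a bounded set of matrices, and let $S=\sup_{A\in\mathcal A}\langle\mathbf 1_\Omega-P,A\rangle$. Symmetrization gives

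$$\mathbb ES\le\sqrt{2\pi}\,\mathbb E\sup_{A\in\mathcal A}\langle G_\Omega,A\rangle.$$

If $\mathcal A=-\mathcal A$, Talagrand's inequality in the form of [18] gives, with probability at least $1-e^{-\omega}$,

$$S\le2\,\mathbb ES+C\sqrt\omega\,\sup_{A\in\mathcal A}\langle P,A^{(2)}\rangle^{1/2}+C\omega\sup_{A\in\mathcal A}\|A\|_\infty.$$

**(F4)** If $0\le A_{ij}\le b$, then $\langle\mathbf 1_\Omega,A\rangle\le2\langle P,A\rangle+b\omega$ with probability at least $1-e^{-\omega}$. This is the Chernoff bound, using $e^z\le1+2z$ on $[0,1]$.

### 4.1 Proof of Theorem 2.1

We measure the error by

$$\Phi_V(H):=\max\big\{\|V\circ H\|_F,\ \|V\circ H\|_*/\sqrt r\big\}.$$

The first lemma is deterministic.

**Lemma 4.1.** *Let $V$ have rank at most 1, let $T$ be any matrix, and let $\hat M$ minimize $\|V\circ X\|_{(r)^*}^2-2\langle T,X\rangle$ over $K$. For every $M\in\mathcal M$, the difference $H=\hat M-M$ satisfies*

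$$\Phi_V(H)^2\le12\,\langle T-V^{(2)}\circ M,H\rangle.$$

For the estimate (4) we have $T=R^{(2)}\circ Y_\Omega$, so that

$$T-V^{(2)}\circ M=R^{(2)}\circ\big((\mathbf 1_\Omega-W)\circ M+Z_\Omega\big).\tag{7}$$

For $t>0$, let $\mathcal H_t:=\{H\in2K:\Phi_V(H)\le t\}$. With suprema over $M\in K$ and $H\in\mathcal H_t$, set

$$\begin{aligned}S_1&:=\sup\,\langle R^{(2)}\circ(P-W),M\circ H\rangle,\\ S_2&:=\sup\,\langle R^{(2)}\circ(\mathbf 1_\Omega-P),M\circ H\rangle,\\ S_3&:=\sup\,\langle R^{(2)}\circ Z_\Omega,H\rangle.\end{aligned}$$

Put $\iota=0$ if the pattern is deterministic and $\iota=1$ otherwise.

**Lemma 4.2.** *There is an absolute constant $C_0\ge1$ such that, for each fixed positive $t\ge\Lambda+\iota\varepsilon$, with probability at least $1-3e^{-\theta}$,*

$$S_1+S_2+S_3\le C_0\,t\big(\Lambda+(\iota+\sigma)\varepsilon\big).$$

To deduce the theorem, take $t=12C_0(\Lambda+(\iota+\sigma)\varepsilon)$. The set $2K$ is convex and symmetric, so any $H\in2K$ can be scaled down into $\mathcal H_t$. On the event of Lemma 4.2, all $M\in K$ and $H\in2K$ therefore satisfy

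$$|\langle R^{(2)}\circ(\mathbf 1_\Omega-W),M\circ H\rangle|+|\langle R^{(2)}\circ Z_\Omega,H\rangle|\le\frac t{12}\max\{t,\Phi_V(H)\}.\tag{8}$$

For $H=\hat M-M$, Lemma 4.1 and (7) give $\Phi_V(H)^2\le t\max\{t,\Phi_V(H)\}$. Hence $\Phi_V(H)\le t$, which is the displayed bound.

For a deterministic pattern, (7) equals $V\circ\Xi$, where $\Xi=D\circ M+V\circ W^{(-1)}\circ Z_\Omega$. Lemma 4.1 then gives $\Phi_V(H)\le12\sqrt r\,\|\Xi\|$. By (F1), $\|D\circ M\|\le\sqrt r\lambda$. The second summand of $\Xi$ has operator norm above $z$ with probability at most $d\exp(-z^2/(2\sigma^2\nu^2))$, by [9, Corollary 4.3]. Taking $z=2\sigma\nu\sqrt{\log d}$ gives (1). It remains to prove the two lemmas.

*Proof of Lemma 4.1.* Write $\hat X=V\circ\hat M$, $X_0=V\circ M$ and $\Delta=\hat X-X_0$. Note that $\operatorname{rank}X_0\le r$. We have $\|X\|_{(r)^*}\ge\|X\|_F$ for all $X$, with equality when $\operatorname{rank}X\le r$. Comparing the objective at $\hat M$ and at $M$ gives

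$$\delta^2:=\|\hat X\|_{(r)^*}^2-\|\hat X\|_F^2+\|\Delta\|_F^2\le2\langle T-V^{(2)}\circ M,H\rangle,$$

and clearly $\|\Delta\|_F\le\delta$.

Let $s_1\ge s_2\ge\cdots$ be the singular values of $\hat X$, and let $\tau=\sum_{i>r}s_i$. Let $A$ have the singular vectors of $\hat X$, with singular values $\max(s_i,\tau/r)$ for $i\le r$ and $\tau/r$ for $i>r$. Then

$$\begin{aligned}\|\hat X\|_{(r)^*}^2&\ge2\langle A,\hat X\rangle-\|A\|_{(r)}^2\\&=\sum_{i\le r}\big(s_i^2-(\tau/r-s_i)_+^2\big)+\frac{2\tau^2}r\ \ge\ \sum_{i\le r}s_i^2+\frac{\tau^2}r.\end{aligned}$$

The Eckart–Young theorem gives $\sum_{i>r}s_i^2\le\|\Delta\|_F^2$. Therefore $\tau^2/r\le\delta^2$.

By Weyl's inequality, the $(i+r)$-th singular value of $\Delta$ is at most $s_i$. Thus

$$\|\Delta\|_*\le\sqrt{2r}\,\|\Delta\|_F+\tau\le(1+\sqrt2)\sqrt r\,\delta.$$

Since $2(1+\sqrt2)^2<12$, the lemma follows. □

We now prepare for Lemma 4.2. Fix a positive $t\ge\Lambda$, and define

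$$\|A\|_P^2:=\sum_{i,j}P_{ij}R_{ij}^2A_{ij}^2,\qquad\|A\|_\Omega^2:=\sum_{(i,j)\in\Omega}R_{ij}^2A_{ij}^2.$$

Since $R^{(2)}\circ(P-W)=V\circ D$, we have

$$\|A\|_P^2=\|V\circ A\|_F^2+\langle V\circ D,A^{(2)}\rangle.\tag{9}$$

An optimal decomposition in (3) shows that every matrix $Q$ satisfies

$$|\langle V\circ D,Q\rangle|\le\frac\Lambda r\|V\circ Q\|_*+\Lambda\|V\circ Q\|_F+\Lambda^2\|Q\|_\infty.\tag{10}$$

Write $R=\beta xy^T$, where $x$ and $y$ are positive vectors with largest entry 1. Then $\kappa=\beta\max(\|x\|_2,\|y\|_2)$. A *profile* assigns a nonnegative integer $\alpha_i$ to each row and $\alpha_j'$ to each column. It determines

$$a_i=\frac{2^{\alpha_i}x_i}{\|x\|_2},\qquad b_j=\frac{2^{\alpha_j'}y_j}{\|y\|_2},\qquad h_{ij}=\frac{t\,a_ib_j}{V_{ij}},\qquad F_{ij}=\frac{h_{ij}}{1+h_{ij}}.$$

We call $F$ the *envelope* of the profile. The profile and its envelope are *admissible* if $\|a\|_2^2\le5$ and $\|b\|_2^2\le5$. There are finitely many admissible profiles.

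**Lemma 4.3 (Factorization).** *Every $H\in\mathcal H_t$ can be written as $H=F\circ L$, with $F$ an admissible envelope and $\|L\|_{\max}\le3\sqrt r$. Every admissible envelope satisfies $\|F\|_P^2\le33t^2$.*

*Proof.* Since $\|V\circ H\|_*\le\sqrt r\,t$, we can write $V\circ H=\sqrt r\,t\,UU'^T$ with $\|U\|_F,\|U'\|_F\le1$. Let $U_i$ be the $i$-th row of $U$, and choose the least $\alpha_i\ge0$ for which $a_i\ge\|U_i\|_2$. Then

$$a_i^2\le x_i^2/\|x\|_2^2+4\|U_i\|_2^2,$$

so $\|a\|_2^2\le5$. Choose $\alpha'$ from $U'$ in the same way. The matrix $L=H\circ F^{(-1)}$ has entries

$$L_{ij}=H_{ij}+\frac{H_{ij}}{h_{ij}}=H_{ij}+\sqrt r\,\Big\langle\frac{U_i}{a_i},\frac{U_j'}{b_j}\Big\rangle.$$

The two summands have max norm at most $2\sqrt r$ and $\sqrt r$. This proves the first claim.

Now let $F$ be any admissible envelope. Entrywise, $0\le F\le1$ and $V\circ F\le t\,ab^T$. Hence

$$\|V\circ F^{(2)}\|_F\le\|V\circ F\|_F\le5t.$$

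Moreover, $V\circ F^{(2)}=t\,(ab^T)\circ Q$, where $Q_{ij}=h_{ij}/(1+h_{ij})^2$. The matrix $h$ is positive and has rank 1, so $h_{ij}=f_i/g_j$ for some positive vectors $f,g$. Then

$$Q_{ij}=\frac{f_ig_j}{(f_i+g_j)^2}=\int_0^\infty\big(f_ie^{-f_iz}\big)\big(g_je^{-g_jz}\big)\,z\,dz.$$

Each factor has norm $1/2$ in $L^2(z\,dz)$, so $\|Q\|_{\max}\le1/4$. By (F1), $\|V\circ F^{(2)}\|_*\le5t/4$. Now (9), (10) and $\Lambda\le t$ give

$$\|F\|_P^2\le(25+5/4+5+1)t^2\le33t^2.\qquad\square$$

To take a union bound over envelopes, we split the matrix into blocks on which $R$ is nearly constant. For integers $k,l\ge0$, let

$$I_k=\{i:2^{-k-1}<x_i\le2^{-k}\},\qquad J_l=\{j:2^{-l-1}<y_j\le2^{-l}\}.$$

The nonempty sets $I_k\times J_l$ are the *blocks*. On such a block, $R_{ij}\le\beta_{kl}:=2^{-k-l}\beta$. The restriction of $F$ to the block depends only on the restriction of the profile to $I_k$ and $J_l$. Give this restricted profile the cost

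$$N_{kl}:=k+l+2+\sum_{i\in I_k}(\alpha_i+1)+\sum_{j\in J_l}(\alpha_j'+1)\ \ge\ |I_k|+|J_l|.$$

Summing geometric series gives

$$\sum_{\text{blocks}}\ \sum_{\text{restricted profiles}}2^{-N_{kl}}\le1.\tag{11}$$

For an admissible profile, the inequalities $\alpha_i+1\le4^{\alpha_i}$ and $4^{-k}\le4x_i^2$ (for $i\in I_k$) imply

$$\sum_k4^{-k}\sum_{i\in I_k}(\alpha_i+1)\le4\sum_i4^{\alpha_i}x_i^2\le20\|x\|_2^2.$$

The same holds for the columns. Since $\beta\le\kappa$, every admissible profile therefore satisfies

$$\sum_{\text{blocks}}\beta_{kl}^2N_{kl}\le C\kappa^2,\qquad\sum_{\text{blocks}}\beta_{kl}^2\le2\beta^2.\tag{12}$$

The next lemma is where uniformity over $M$ is obtained at no cost in the rank. Set

$$\Gamma:=\sup_{M\in K,\,H\in\mathcal H_t}\langle R^{(2)}\circ G_\Omega,M\circ H\rangle,\qquad\rho^2:=\sup_{H\in\mathcal H_t}\|H\|_\Omega^2+\max_{F\text{ admissible}}\|F\|_\Omega^2.$$

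**Lemma 4.4.** *For every fixed $\Omega$ and $\omega\ge0$, with probability at least $1-e^{-\omega}$,*

$$\Gamma\le C(\kappa\sqrt r+\beta\sqrt\omega)\,\rho.$$

*Proof.* Define the seminorm

$$\psi(A):=\sup_{M\in K}\langle R^{(2)}\circ G_\Omega,M\circ A\rangle.$$

First let $A$ be a fixed matrix supported on the block $I_k\times J_l$. By (F2), $\psi(A)$ is at most $2\sqrt r$ times a maximum of at most $2^{|I_k|+|J_l|}$ centered Gaussians. Each has variance at most $\beta_{kl}^2\|A\|_\Omega^2$, so

$$\mathbb E\psi(A)\le C\beta_{kl}\sqrt{r(|I_k|+|J_l|)}\,\|A\|_\Omega.\tag{13}$$

Because $\|M\|_\infty\le1$ on $K$, the function $G\mapsto\psi(A)$ is $\beta_{kl}\|A\|_\Omega$-Lipschitz. Thus, with probability at least $1-e^{-z}$,

$$\psi(A)\le C\beta_{kl}\sqrt{r(|I_k|+|J_l|)+z}\,\|A\|_\Omega.\tag{14}$$

A *test matrix* is a matrix of the form

$$A=\frac6{\sqrt r}\,F\circ(X_1+\dots+X_r),$$

with $F$ admissible and $X_1,\dots,X_r\in\mathcal F$. Given a block and a restricted profile, the restriction of $A$ to the block takes at most $2^{rN_{kl}}$ values. Apply (14) to each value, with $z=2rN_{kl}+\omega$. Since $2^{rN}e^{-2rN}\le2^{-N}$, the total failure probability is at most $e^{-\omega}$ by (11).

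Outside this failure event, sum (14) over the blocks and use Cauchy–Schwarz and (12). Every test matrix then satisfies

$$\psi(A)\le C\Big(\sum_{\text{blocks}}\beta_{kl}^2(rN_{kl}+\omega)\Big)^{1/2}\|A\|_\Omega\le C(\kappa\sqrt r+\beta\sqrt\omega)\|A\|_\Omega.\tag{15}$$

We pass from test matrices to $\mathcal H_t$ by Maurey's empirical method [19]. Fix a $G$ for which (15) holds, and write $H\in\mathcal H_t$ as $F\circ L$ by Lemma 4.3. By (F2), there is a random $X\in\mathcal F$ with mean $L/(6\sqrt r)$. Form a test matrix $A$ from $F$ and $r$ independent copies of $X$.

Let $\mathbb E'$ denote expectation over these copies. Then $\mathbb E'A=H$, and $A_{ij}$ has variance at most $36F_{ij}^2$. Hence

$$\mathbb E'\|A\|_\Omega^2\le\|H\|_\Omega^2+36\|F\|_\Omega^2\le36\rho^2.$$

Convexity gives $\psi(H)\le\mathbb E'\psi(A)$, and (15) completes the proof. □

*Proof of Lemma 4.2.* Let $M\in K$, $H\in\mathcal H_t$ and $Q=M\circ H$. By (F1), $\|V\circ Q\|_*\le rt$. Also $\|V\circ Q\|_F\le t$ and $\|Q\|_\infty\le2$. So (10) gives

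$$S_1\le2\Lambda t+2\Lambda^2\le4\Lambda t.$$

The choice $M=H/2$ is allowed in $S_1$ and $S_2$. With (9), it gives

$$\|H\|_P^2\le t^2+2S_1\le9t^2,\qquad\|H\|_\Omega^2\le9t^2+2S_2.\tag{16}$$

Finally, $\mathbf 1\in K$ implies $S_3\le\sigma\Gamma$.

If the pattern is deterministic, then $S_2=0$, and $\rho^2\le42t^2$ by (16) and Lemma 4.3. Lemma 4.4 gives $S_3\le C\sigma\varepsilon t$ with probability at least $1-e^{-\theta}$, as required.

Otherwise we have $t\ge\varepsilon$. Apply (F4) to $R^{(2)}\circ F^{(2)}$ on each block, for each restricted profile, with deviation parameter $N_{kl}+\omega$. By (11), (12) and Lemma 4.3, with probability at least $1-e^{-\omega}$,

$$\max_{F\text{ admissible}}\|F\|_\Omega^2\le66t^2+C\kappa^2+2\beta^2\omega.\tag{17}$$

Integrating (17) and using (16), we get $\mathbb E\rho^2\le Ct^2+2\,\mathbb ES_2$. Symmetrization and the integrated form of Lemma 4.4 now give

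$$\mathbb ES_2\le\sqrt{2\pi}\,\mathbb E\Gamma\le C\kappa\sqrt r\,\big(t^2+\mathbb ES_2\big)^{1/2}.$$

Since $S_2$ is bounded and $\kappa\sqrt r\le\varepsilon\le t$, this implies $\mathbb ES_2\le C\varepsilon t$.

By (16), the matrices $A=R^{(2)}\circ M\circ H$ that define $S_2$ satisfy $\langle P,A^{(2)}\rangle\le9\beta^2t^2$. They also satisfy $\|A\|_\infty\le2\beta^2$. So (F3) gives, with probability at least $1-e^{-\theta}$,

$$S_2\le C\big(\varepsilon t+\beta\sqrt\theta\,t+\beta^2\theta\big)\le C\varepsilon t.$$

If (17) also holds with $\omega=\theta$, then $\rho\le Ct$. Conditionally on such an $\Omega$, Lemma 4.4 gives $S_3\le C\sigma\varepsilon t$ with probability at least $1-e^{-\theta}$. The three failure probabilities sum to at most $3e^{-\theta}$. □

### 4.2 Proof of Corollary 2.2

Here $R=\mathbf 1$. We work on the event (8), with the same $t$, and put $\hat V=\hat W^{(1/2)}$. We first show that $\|\hat V-V\|_*\le3t$.

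Set

$$\chi^2:=\sum_i\frac{(m_i-w_i)^2}{m_i+w_i}.$$

Apply (8) to $M=\mathbf 1$ and $H_{ij}=(m_i-w_i)/(m_i+w_i)$. This $H$ lies in $K$ and has rank at most 1. It satisfies $\langle\mathbf 1_\Omega-W,H\rangle=\chi^2$ and $\Phi_V(H)\le\chi$. Hence $\chi\le t$.

The vectors $f=(\sqrt{w_i})$ and $\hat f=(\sqrt{m_i})$ therefore satisfy $\|\hat f-f\|_2\le\chi\le t$. The same holds for the corresponding column vectors $g$ and $\hat g$. Since $W$ has rank 1, we have $V=fg^T/\|f\|_2$ and $\|f\|_2=\|g\|_2$. If $m>0$, then

$$\hat V-V=\frac{\hat f}{\|\hat f\|_2}(\hat g-g)^T+\Big(\frac{\hat f}{\|\hat f\|_2}-\frac f{\|f\|_2}\Big)g^T.$$

The two terms have nuclear norm at most $t$ and $2t$. If $m=0$, then $\|\hat V-V\|_*=\|f\|_2\le t$.

Now let $H=\hat M-M$ and $u=\Phi_{\hat V}(H)$. Since $H\in2K$, (F1) gives $\Phi_V(H)\le u+6t$. Also,

$$|\langle W-\hat W,M\circ H\rangle|\le\|V-\hat V\|_F\,\|(V+\hat V)\circ H\|_F\le3t(2u+6t).$$

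Apply Lemma 4.1 with $\hat V$ and $T=Y_\Omega$, and use (8). This gives

$$u^2\le t(u+6t)+36t(2u+6t).$$

Thus $u\le Ct$, and so $\Phi_V(H)\le Ct$. □

### 4.3 Proof of Theorem 2.3

Let $\Delta=B_r-V\circ M$ and

$$\Xi=B-V\circ M=W^{(-1/2)}\circ\big((\mathbf 1_\Omega-W)\circ M+Z_\Omega\big).$$

The optimality of $B_r$ gives $\|\Delta\|_F^2\le2\langle\Xi,\Delta\rangle$. Since $\operatorname{rank}\Delta\le2r$, it follows that $\|\Delta\|_F\le2\sqrt2\,\|\Xi\|_{(r)}$.

Bandeira and van Handel [20] proved that every fixed matrix $A$ satisfies

$$\mathbb E\|A\circ G\|\le C\big(\|A\|_{2,\infty}+\|A^T\|_{2,\infty}+\|A\|_\infty\sqrt{\log d}\big).$$

Apply this to $A=W^{(-1/2)}\circ\mathbf 1_\Omega$, conditionally on $\Omega$. Bounding the row and column norms by (F4) and a union bound, we obtain

$$\xi:=\mathbb E\|W^{(-1/2)}\circ G_\Omega\|\le C\sqrt{d+(\log d)/w_0}.$$

The noise therefore contributes at most $\sigma\sqrt r\,\xi$ to $\mathbb E\sup_M\|\Xi\|_{(r)}$. The next lemma handles the remaining term and completes the proof.

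**Lemma 4.5.** *We have*

$$\mathbb E\sup_{M\in K}\|W^{(-1/2)}\circ(\mathbf 1_\Omega-W)\circ M\|_{(r)}\le C\big(\sqrt{rd}+\sqrt r\,\xi\big).$$

*Proof.* By [21, Lemma 3.1], the set of matrices of rank at most $r$ and Frobenius norm 1 contains a $1/4$-net $\mathcal N$ with $|\mathcal N|\le36^{(d+1)r}$. A difference of two such matrices has rank at most $2r$. Hence $\|Q\|_{(r)}\le2\max_{X\in\mathcal N}\langle Q,X\rangle$ for every $Q$.

For $X\in\mathcal N$, let $A=W^{(-1/2)}\circ X$, so that $\langle W,A^{(2)}\rangle=1$. We separate small and large entries in the manner of Kahn and Szemerédi [22]. Write $A=A'+A''$, where $A'$ is $A$ clipped entrywise to $[-\tau,\tau]$ and $\tau=(rd)^{-1/2}$.

Consider first $S_X:=\sup_{M\in K}\langle\mathbf 1_\Omega-W,M\circ A'\rangle$. Here $R=\mathbf 1$ and there is only one block, so (F3) and (13) give $\mathbb ES_X\le C\sqrt{rd}$. By (F3) again, with probability at least $1-e^{-\omega}$,

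$$S_X\le C(\sqrt{rd}+\sqrt\omega+\tau\omega).$$

A union bound over $\mathcal N$ and integration give $\mathbb E\max_XS_X\le C\sqrt{rd}$.

For the large entries, let $\phi(z)=(|z|-\tau)_+$, applied entrywise. Since $\phi(z)\le z^2/\tau$, every $M\in K$ satisfies

$$\langle\mathbf 1_\Omega-W,M\circ A''\rangle\le\langle\mathbf 1_\Omega+W,\phi(A)\rangle\le2\sqrt{rd}+\langle\mathbf 1_\Omega-W,\phi(A)\rangle.$$

The right side does not involve $M$. The function $\phi$ is 1-Lipschitz, so symmetrization and the Sudakov–Fernique inequality give

$$\mathbb E\max_{X\in\mathcal N}\langle\mathbf 1_\Omega-W,\phi(A)\rangle\le\sqrt{2\pi}\,\mathbb E\max_{X\in\mathcal N}\langle G_\Omega,A\rangle\le\sqrt{2\pi r}\,\xi.\qquad\square$$

### 4.4 Proof of Theorem 2.4

*(a)* Group the columns greedily so that each group carries between $1/r$ and $3/r$ of the mass of $W$. There are between $r/3$ and $r$ groups. A *cell* is the intersection of a row with a group. On the cells of row $i$, let $M$ take independent uniformly random values $\pm\zeta_i$, where

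$$\zeta_i^2=\min\{\gamma^2,\sigma^2r/(6m_i)\}.$$

Then $M$ has at most $r$ distinct columns, so $M\in\mathcal M$.

At least half of the cells in row $i$ contain at most $6m_i/r$ samples. On such a cell, any guess of the sign is wrong with probability at least $\Pr(N(0,1)>1)$. Given an estimator $\hat M$, use as the guess the sign of its $W$-weighted average over the cell. By Jensen's inequality, a wrong guess contributes at least $\zeta_i^2w_i/r$ to the loss. Summing over at least $r/6$ cells in each row proves (a).

For the other two parts, suppose that $H\in\mathcal M$ vanishes on $\Omega$. Then $H$ and $-H$ produce the same observations, so the parallelogram law gives

$$\mathcal R(\Omega)\ge p\|H\|_F^2.\tag{18}$$

*(b)* At least $n/2$ rows contain at most $4pn$ samples. Let $q=\lfloor1/(8p)\rfloor\ge1/(16p)$. Choose $\min\{rq,\lceil n/2\rceil\}$ of these rows, and divide them into at most $r$ groups of size at most $q$. The samples of each group meet at most $n/2$ columns.

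On the rows of a group, let $H$ equal $\gamma$ in the columns that the group does not meet. Let $H$ be zero elsewhere. Then $H\in\mathcal M$, $H_\Omega=0$, and

$$p\|H\|_F^2\ge\gamma^2\min\{rn/32,\ pn^2/4\}.$$

Now apply (18).

*(c)* Let $S$ be a $k\times k$ Hadamard matrix, and let $\mathbf 1_a$ be the $a\times a$ all-ones matrix. Define

$$A=S\otimes S\otimes\mathbf 1_b,\qquad H=\frac\gamma2\,(S\otimes\mathbf 1_k+\mathbf 1_k\otimes S)\otimes\mathbf 1_b,$$

and pad both with zeros to size $n\times n$. Put $P=p(\mathbf 1-A)$. Its entries lie in $[0,1]$, and they lie in $\{0,1\}$ when $p=1/2$ and $n=bk^2$. Moreover, $\lambda=\sqrt p\,\|A\|=bk\sqrt p$.

The matrix $H$ has rank at most $2k=r$. It equals $\pm\gamma$ where $A_{ij}=1$ and is zero elsewhere. Thus $H\in\mathcal M$, and $H$ vanishes on every realization of $\Omega$. The sum of the entries of $S\otimes S$ is a square, so at least half of them equal 1. By (18),

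$$\mathcal R(\Omega)\ge\frac{p\gamma^2b^2k^4}2=\frac{(r\lambda\gamma)^2}8.\qquad\square$$
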